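# Exact stability constants of generalized (affine) phase retrieval with Gaussian measurements

Claude

*Autonomous unpublished manuscript*

#### Abstract

For $m$ independent Gaussian real symmetric or complex Hermitian $n\times n$ measurement matrices, we determine the limits of both restricted isometry constants on Hermitian matrices of rank at most $r=o(n)$, when the number of measurements per degree of freedom tends to a constant $\gamma>1$. The limits are explicit and depend only on $\gamma$, not on the rank or the field. For complex generalized phase retrieval with these matrices and $m/n\to\alpha>4$, they give the optimal bi-Lipschitz constants and the largest eigenvalue of the Cramér–Rao bound over all unit signals. We also find the limit of the optimal lower Lipschitz constant of the affine measurements $\|B_jx+b_j\|^2$ with complex Gaussian $(B_j,b_j)$, when $m/n\to\alpha>4$ and the number of rows of $B_j$ tends to infinity.

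MSC: 42C15; 60B20

Keywords: Phase retrieval; Bi-Lipschitz; Restricted isometry; Cramér–Rao lower bound

## 1 Introduction

Phase retrieval asks for a signal when only quadratic data are available. Its formulation for frames is due to Balan et al. [6], and Lipschitz and Cramér–Rao bounds in that setting appear in [5, 8]. Generalized phase retrieval (GPR) allows arbitrary Hermitian measurement matrices [28], and generalized affine phase retrieval (GAPR) uses norms of affine maps [12, 16]. Zhuang [30] proved that an injective complex GPR map is bi-Lipschitz, expressed its optimal constants as extrema over all unit signals, and gave related inequalities for GAPR. Extensions are in [7, 20]. These results rest on compactness and do not say how large the constants are. For Gaussian frames, sharp asymptotics are known when $m/n\to\infty$ [21, 29] and at the real injectivity threshold [14, 22]. Here we evaluate the constants of GPR for Gaussian matrices when the number $m$ of measurements is proportional to the dimension $n$.

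Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $\beta=\dim_{\mathbb R}\mathbb F$, and let $H_n$ be the space of Hermitian $n\times n$ matrices over $\mathbb F$. Matrices carry the inner product $\langle X,Y\rangle=\Re\operatorname{Tr}(X^*Y)$. The nuclear, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. A *standard Gaussian* element of a Euclidean space has independent $N(0,1)$ coordinates in an orthonormal basis. For $A=\{A_j\}_{j=1}^m\subset H_n$, put
$$\mathcal A(T)=(\langle A_j,T\rangle)_{j=1}^m,\qquad M_A(x)=\mathcal A(xx^*),\qquad d_2(x,y)=\|xx^*-yy^*\|_1 .$$
The optimal constants $A_0$ and $B_0$ are the infimum and the supremum of $\|M_A(x)-M_A(y)\|/d_2(x,y)$. For $B_j\in\mathbb C^{k\times n}$ and $b_j\in\mathbb C^k$, put $M_{B,b}(x)=(\|B_jx+b_j\|^2)_{j=1}^m$ and
$$c_0=\inf_{x\ne y}\frac{\|M_{B,b}(x)-M_{B,b}(y)\|}{\sqrt{d_2^2(x,y)+4\|x-y\|^2}} .$$

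Let $\ell(x)=-x-\log(1-x)$. We shall see that, for $\gamma>1$, the system
$$\frac{\gamma s^2}{1-s}=\frac{p^2}{2(1-p)},\qquad \gamma\ell(s)=\ell(p),\qquad 0<p<1,\quad s<1,\tag{1.1}$$
has exactly one solution $(s_-,p_-)$ with $s_->0$ and exactly one solution $(s_+,p_+)$ with $s_+<0$. Define
$$\kappa_\pm(\gamma)=\sqrt{1-s_\pm}\pm\sqrt{2(1-p_\pm)/\gamma}.$$
Our main result, Theorem 2.2, concerns independent standard Gaussian $A_j\in H_n$. If $r=o(n)$ and $m/(\beta nr)\to\gamma>1$, then the minimum and the maximum of $\|\mathcal A(T)\|/\sqrt m$ over Hermitian $T$ of rank at most $r$ with $\|T\|_2=1$ converge to $\kappa_-(\gamma)$ and $\kappa_+(\gamma)$. This is a low-rank counterpart of the Bai–Yin law [4]. For complex GPR with $m/n\to\alpha>4$, it gives
$$A_0/\sqrt m\to\kappa_-(\alpha/4)/\sqrt2,\qquad B_0/\sqrt m\to\kappa_+(\alpha/2).$$

Candès and Plan [10] bounded low-rank isometry constants for large $\gamma$. Gordon's inequality [13] gives the outer bounds $1\pm\sqrt{2/\gamma}$, which say nothing about $A_0$ in the complex case when $m\le8n$. The real rank-one case belongs to spin glass theory. Its maximum is the ground state of a pure multi-species model, which Subag [26] computed under a convergence hypothesis; see also [9, 11, 24]. Its minimum is the least residual of a random quadratic system. Residuals of such systems are bounded in [19] and studied by the replica method in [27]. We know of no earlier determination of either limit for $r\ge2$, and the lower constant of phase retrieval requires indefinite matrices of rank two.

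Our outer bounds use Gordon's inequality inside an exponential moment, an idea of Stojnic [23]. To show that they are attained, we count critical points as in [2, 25], keeping only those that are global optima. A related truncation is used by Huang and Sellke [15]. The main additional ingredients are an exponential moment bound for indefinite quadratic forms on Stiefel manifolds (Lemma 2.2) and estimates that hold for every matrix-valued overlap (Lemmas 2.3 and 2.4).

Section 2 proves the limit theorem. Section 3 evaluates $A_0$ and $B_0$, and also $c_0$ when $(B_j,b_j)$ is Gaussian and $k\to\infty$. Fixed $k$, which includes ordinary frames, is not covered. Section 4 treats the Cramér–Rao bounds.

## 2 Stability on low-rank matrices

Throughout this section the $A_j\in H_n$ are independent standard Gaussian matrices, $n\to\infty$, and
$$1\le r=o(n),\qquad d=\beta nr,\qquad m/d\to\gamma\in(1,\infty),\qquad F(T)=\|\mathcal A(T)\|/\sqrt d .$$
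Let $\mathcal R_r=\{T\in H_n:\operatorname{rank}T\le r,\ \|T\|_2=1\}$. "Whp" means with probability tending to one, and "unitary" means orthogonal when $\mathbb F=\mathbb R$. We freely use Gaussian concentration, Wigner's theorem, and the estimate $\|H\|=(1+o(1))\sqrt{2\beta n}$ whp for a standard Gaussian $H\in H_n$ [1].

**Theorem 2.1** (Slepian, Gordon [13]) *Let $\Gamma:E\to\mathbb R^N$ be a standard Gaussian linear map on a Euclidean space $E$. Let $\zeta\in\mathbb R$, $z\in\mathbb R^N$, $H\in E$ be standard Gaussian, all four objects being independent. For unit vectors $v_i\in E$, real numbers $\psi_i$ and either sign, $\zeta+\sup_i(\pm\|\Gamma v_i\|+\psi_i)$ is stochastically dominated by $\pm\|z\|+\sup_i(\langle H,v_i\rangle+\psi_i)$.*

In particular, whp
$$F(T)\le O(1)\|T\|_2\quad\text{for all $T$ of rank at most }3r.\tag{2.1}$$

We also use the Kac–Rice formula [3, Chap. 6]. Let $f$ be a smooth function on a compact Riemannian manifold, depending linearly on a finite-dimensional Gaussian vector $\xi$. Suppose that $\nabla f(x)$ has a density $p_x$ at every point. Then
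$$\mathbb E\sum_{\nabla f(x)=0}w(x,\xi)=\int p_x(0)\,\mathbb E\big[w(x,\xi)\,|\det\nabla^2f(x)|\ \big|\ \nabla f(x)=0\big]\,dx.\tag{2.2}$$
Both sides define measures in $(x,\xi)$, so the formula extends from bounded continuous weights to all Borel weights $w\ge0$.

### 2.1 The scalar equations

For $\lambda\ne0$, define $p\in(0,1)$ and $s<1$, with $\lambda s>0$, by
$$\lambda^2=\frac{\gamma s^2}{1-s}=\frac{p^2}{2(1-p)} .$$
Put
$$h=\gamma s-p,\quad t=\frac h\lambda,\quad \omega_0=\frac p\lambda,\quad \Sigma=\frac{\ell(p)-\gamma\ell(s)}2,\quad q_1=\frac p{\gamma s^2}=\frac{2(1-p)}{p(1-s)},$$
and $\Delta(q)=\gamma\ell(sq^2)-\ell(pq)$. Then
$$t+\omega_0=\sqrt{\gamma(1-s)},\qquad \omega_0^2=2(1-p),\qquad \frac\gamma{t+\omega_0}-(t+\omega_0)=\lambda=\frac1{\omega_0}-\frac{\omega_0}2.\tag{2.3}$$

**Lemma 2.1** *The function $\Sigma(\lambda)$ has exactly one zero $\lambda_1>0$ and one zero $\lambda_2<0$. Call $\lambda$ admissible if $\lambda>\lambda_1$ or $\lambda<\lambda_2$. For admissible $\lambda$ we have $\Sigma<0$, $q_1<1$, $t>0$, $t'(\lambda)<0$, and*
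$$\Delta(q)\le0,\qquad \frac{(1-s)q^2}{1-sq^2}\le\frac{1-p}{1-pq}\qquad(0\le q\le q_1).\tag{2.4}$$
*If $\lambda<\lambda_2$, then $p>2/3$. Moreover, $t(\lambda_1)=\sqrt\gamma\,\kappa_-(\gamma)$ and $t(\lambda_2)=\sqrt\gamma\,\kappa_+(\gamma)$, the functions $\kappa_\pm$ are continuous, $0<\kappa_-<1$, and*
$$\kappa_-(\gamma)\sim e^{-1}(\gamma-1)\,2^{-1/(2\gamma-2)}\qquad(\gamma\downarrow1).\tag{2.5}$$

*Proof* We have
$$\Delta'(q)=2\lambda^2q\Big[\frac{(1-s)q^2}{1-sq^2}-\frac{1-p}{1-pq}\Big],$$
and the bracket has the sign of $(1-q)(2q^2-q_1(1+q))$. It is negative when $0\le q\le q_1$ and $q<1$. This gives (2.4) if $q_1<1$, and $-2\Sigma=\Delta(1)<0$ if $q_1\ge1$. In particular, $\Sigma>0$ for small $|\lambda|$.

Differentiating (2.3) gives
$$t'=\frac{2(1-p)}{2-p}-\frac{1-s}{2-s},\qquad \Sigma'=\lambda t',$$
and $t'$ has the sign of $q_1-1$. Hence, wherever $\Sigma\le0$, we have $q_1<1$ and $t'<0$, and $\Sigma$ strictly decreases with $|\lambda|$. Also $2\Sigma\sim-\lambda^2$ as $\lambda\to-\infty$, while
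$$2\Sigma=\gamma-1+\gamma\log\gamma+\log2-(\gamma-1)\log\lambda^2+O(\lambda^{-2})\qquad(\lambda\to+\infty).\tag{2.6}$$
So each half-line contains exactly one zero, and these zeros correspond to the solutions of (1.1). They are simple, hence continuous in $\gamma$. On $[\lambda_1,\infty)$ the function $t$ strictly decreases to $0$, and $t>0$ is clear for $\lambda<0$. The values $t(\lambda_i)$ follow from (2.3).

Suppose that $\lambda<0$ and $p=2/3$. Then $\lambda^2=2/3$, and $\gamma>1$ forces $s>-5/4$. The function
$$\frac{(1-s)\ell(s)}{s^2}=\int_0^1\frac{(1-s)u}{1-su}\,du$$
is decreasing, and is less than $0.633$ at $s=-5/4$. Thus $\gamma\ell(s)<0.422<\ell(2/3)$, so $\Sigma>0$. Since $p$ increases with $|\lambda|$, we get $p>2/3$ for $\lambda<\lambda_2$.

Finally, at $\lambda_1$ we have $\gamma s^2>p>s$. So $s>1/\gamma$, and $\lambda_1\to\infty$ as $\gamma\downarrow1$. The expansion (2.6) is uniform for bounded $\gamma$. It first gives $(\gamma-1)\log\lambda_1^2\to\log2$, and then $\log\lambda_1^2=\frac{\log2}{\gamma-1}+2+o(1)$. Since $t=(\gamma-1+O(\lambda^{-2}))/\lambda$, (2.5) follows. $\square$

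We need two more functions. For $y\ge0$, let
$$P(y)=\tfrac12\inf_{a>0}\big[\log(1+a)+y^2/a\big],\qquad\text{so that}\qquad P(2\sinh\theta)=\theta+\tfrac12(1-e^{-2\theta}).\tag{2.7}$$
The function $P$ is increasing and $1$-Lipschitz, vanishes at $0$, and is concave as a function of $y^2$.

Let $\Lambda(y)=\lim d^{-1}\log\mathbb E e^{-y\sqrt d\|z\|}$, where $z$ is standard Gaussian in $\mathbb R^m$ or $\mathbb R^{m-1}$. Laplace's method shows that the limit exists locally uniformly, and that
$$2\Lambda(y)=\gamma\log(1-s')-\frac{1-s'}{s'}\,y^2\qquad\text{if } y=s'\sqrt{\gamma/(1-s')}\ne0 .\tag{2.8}$$
For $y\le0$, (2.8) holds with "$\le$" for every $s'<0$. To see this, use $2|y|\sqrt d\|z\|\le a\|z\|^2+dy^2/a$ with $a=-s'/(1-s')$. From (2.7) and (2.8),
$$\Sigma=\lambda t+\Lambda(\lambda)+P(\sqrt2|\lambda|).\tag{2.9}$$

### 2.2 An exponential moment on the Stiefel manifold

**Lemma 2.2** *Let $r=o(N)$, and let $H\in H_N$ and $Y\in\mathbb F^{N\times r}$ be independent standard Gaussian matrices. For $K\in H_r$ and $L\in\mathbb F^{r\times r}$, put $C=(K^2+LL^*)^{1/2}$. On the manifold $\mathcal V=\{Z\in\mathbb F^{N\times r}:Z^*Z=I\}$, define*
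$$f(Z)=\sqrt{\beta N}\,\big(2^{-1/2}\langle H,ZKZ^*\rangle+\langle Y,ZL\rangle\big),$$
*and let $v$ be the variance of $f(Z)$, which does not depend on $Z$. Then, uniformly for $\|C\|_2^2=O(r)$,*
$$\log\mathbb E\,e^{\max f}\le v/2+\beta N\operatorname{Tr}P(C)+o(Nr).$$

*Proof* The law of $f$ depends on $L$ only through $LL^*$. Replacing $LL^*$ by $LL^*+\delta^2I$ adds an independent centred field to $f$. This increases the left side, by Jensen's inequality, and changes the right side by $O(\delta Nr)$. So we may assume $LL^*\succeq\delta^2I$. Constants below may depend on $\delta$.

Write $C=2\sinh\theta$ with $\theta\succ0$, and put
$$D=C^{-1}e^{-\theta},\qquad \hat K=D^{1/2}KD^{1/2},\qquad \Theta_0=D^{-1}+KDK.$$
Since $-C\preceq K\preceq C$, the norm $\|\hat K\|\le\|e^{-\theta}\|$ is bounded away from $1$. Let $\bar u_1\le\dots\le\bar u_{N-r}$ be the quantiles of the semicircle law on $[-2,2]$, and put
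$$R_j=(\Theta_0-\bar u_jK)^{-1}=D^{1/2}(I-\bar u_j\hat K+\hat K^2)^{-1}D^{1/2}.$$
For $|a|<1$, the semicircle averages in $u$ of $(1-ua+a^2)^{-1}$ and $\log(1-ua+a^2)$ are $1$ and $a^2/2$. Therefore $\|N^{-1}\sum_jR_j-D\|=o(1)$, and
$$-\sum_j\big(\log\det R_j+\operatorname{Tr}R_j\Theta_0\big)=-(N-r)\log\det D-Nr-\frac N2\operatorname{Tr}\hat K^2+o(Nr).\tag{2.10}$$

Apply (2.2) to $f/(\beta N)$ with the weight $e^f\,1\{\nabla^2f\preceq0\}$. The result bounds $\mathbb Ee^{\max f}$. By invariance it suffices to evaluate the integrand at $Z_0=\binom{I}{0}$. Use blocks of sizes $r$ and $N-r$, and put $\hat H=\sqrt{2/(\beta N)}\,H$.

The ambient gradient is $\hat HZ_0K+(\beta N)^{-1/2}YL^*$. Let $\Theta$ be the Hermitian part of its upper block. The tangential gradient has two independent components:

- the skew-Hermitian part of the upper block, which has dimension at most $r^2$ and covariance at least $\delta^2/(\beta N)$;
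- the lower block, which has the law of $(\beta N)^{-1/2}Y'C$ with $Y'$ standard Gaussian.

Up to a factor $e^{O(r^2)}$, the volume of $\mathcal V$ is the product of the volumes of the spheres $S^{\beta(N-i)-1}$, $0\le i<r$. Stirling's formula gives
$$\operatorname{vol}(\mathcal V)\,(\beta N/2\pi)^{\dim\mathcal V/2}=e^{\beta Nr/2+o(Nr)}.\tag{2.11}$$
Hence $\operatorname{vol}(\mathcal V)\,p_{Z_0}(0)\le e^{\beta Nr/2+o(Nr)}(\det C)^{-\beta(N-r)}$.

At a critical point, minus the Hessian is the form $V\mapsto\langle V,V\Theta-\hat HVK\rangle$. Let $X$ be its restriction to tangent vectors with zero lower block, and let $u_1\le\dots\le u_{N-r}$ be the eigenvalues of $\hat H_{22}$. If the form is positive semidefinite, Fischer's inequality bounds its determinant by
$$e^{\operatorname{Tr}X}\prod_j\det(\Theta-u_jK)^\beta .$$
By concavity of $\log\det$, and since $|\operatorname{Tr}R_jK|=O(r)$,
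$$\log\det(\Theta-u_jK)\le-\log\det R_j+\operatorname{Tr}R_j(\Theta-\Theta_0)+O(r)\,|u_j-\bar u_j|.$$

The sum $\sum_j|u_j-\bar u_j|$ has mean $o(N)$ and is an $O(1)$-Lipschitz function of $H_{22}$, which is independent of everything else. Its contribution to the expectation is therefore $e^{o(Nr)+O(r^2)}$.

The remaining random terms in the exponent form the centred Gaussian variable
$$f(Z_0)+\beta\sum_j\operatorname{Tr}R_j\Theta+\operatorname{Tr}X.$$
Conditioning on a zero gradient keeps it centred and can only decrease its variance. The term $\operatorname{Tr}X$ is a combination, with bounded coefficients, of $r\operatorname{Tr}\Theta$, $\operatorname{Tr}\hat H_{11}\operatorname{Tr}K$ and $\operatorname{Tr}\hat H_{11}K$. Its variance is $O(r^3/N)$. So, up to a term of variance $o(Nr)$, the variable equals
$$f(Z_0)+\beta N\operatorname{Tr}D\Theta=\sqrt{\beta N}\,\big(2^{-1/2}\langle H_{11},K+DK+KD\rangle+\langle Y_1,(I+D)L\rangle\big).$$
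This has variance $v+\beta N\operatorname{Tr}(2DC^2+D^2C^2+\hat K^2)=O(Nr)$.

Combine these estimates with (2.10). The terms in $\hat K$ cancel. Since $DC=e^{-\theta}$ and $DC^2=I-e^{-2\theta}$, we obtain
$$\log\mathbb Ee^{\max f}\le\frac v2+\beta N\operatorname{Tr}\Big(\theta+\frac{I-e^{-2\theta}}2\Big)+o(Nr).\qquad\square$$

### 2.3 Conditioning on a critical point

Fix an admissible $\lambda$ and an $r\times r$ diagonal matrix $J_0$ with entries $\pm1$. Let $\mathcal X$ be the unitary orbit of $T_0=r^{-1/2}\operatorname{diag}(J_0,0)$. Let $\mathbb P_t$ be the law of $\mathcal A$ conditioned on $\mathcal A(T_0)=t\sqrt d\,e_1$ and on $A_1$ being orthogonal to the tangent space of $\mathcal X$ at $T_0$. Thus $T_0$ is a critical point of $F|_{\mathcal X}$ with value $t$. We show that whp it minimizes $\lambda F$ on $\mathcal X$.

Write $q=\langle T,T_0\rangle$ and $\epsilon=1-q$. Under $\mathbb P_t$,
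$$F^2=F_1^2+F_2^2,\qquad F_1(T)=tq+\frac{\langle g,T\rangle}{\sqrt d},\qquad F_2(T)=\frac{\|\Gamma(T-qT_0)\|}{\sqrt d}.$$
Here $\Gamma:H_n\to\mathbb R^{m-1}$ is standard Gaussian. The matrix $g=\operatorname{diag}(g_{11},g_{22})$ is an independent standard Gaussian element of the space of Hermitian matrices that commute with $T_0$ and are orthogonal to it. In particular, (2.1) remains true under $\mathbb P_t$ for rank at most $2r$.

Since $F$ is even, it suffices to study $\mathcal F=\{T\in\mathcal X\cup(-\mathcal X):q\ge0\}$. Every $T\in\mathcal F$ has the form
$$T=r^{-1/2}XJX^*,\qquad X=\binom Q{ZS},\qquad S=(I-Q^*Q)^{1/2},\qquad Z^*Z=I,\qquad J=\pm J_0.\tag{2.12}$$
As $q\le\|Q\|_2^2/r$, the eigenvalues $x_1,\dots,x_r\in[0,1]$ of $S^2$ have mean at most $\epsilon$.

The compressions of $T_0-T$ to the positive and negative eigenspaces of $T_0$ are semidefinite, and their nuclear norms add up to $\sqrt r\,\epsilon$. Also $\|g_{11}\|=O(\sqrt r)$ in probability, and $r=o(\sqrt d)$. Hence whp
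$$|\langle g_{11},T_{11}\rangle|\le\|g_{11}\|\sqrt r\,\epsilon\le o(\sqrt d)\,\epsilon\qquad(T\in\mathcal F).\tag{2.13}$$

**Lemma 2.3** *For every $q_2\in(q_1,1)$ there is $c>0$ such that, whp under $\mathbb P_t$, we have $\lambda(F(T)-t)\ge c\,\epsilon$ for all $T\in\mathcal F$ with $q\ge q_2$.*

*Proof* We first show that whp, for all $T\in\mathcal F$ with $q<1$,
$$\frac{(F_1-tq)^2}{\epsilon}+\Big(F_2-\sqrt{\gamma(1-q^2)}\Big)^2\le(2+o(1))\,\epsilon.\tag{2.14}$$
Let $H\in H_n$ be an independent standard Gaussian matrix. Consider the seminorm
$$(a,\mu,\nu)\mapsto\max_{\|y\|=1}\big|2\Re\,y^*H_{21}a+y^*(\mu g_{22}+\nu H_{22})y\big|$$
on $\mathbb F^r\times\mathbb R^2$. At a fixed unit vector, apply Lemma 2.2 with one column and $C=\delta$, together with $P(\delta)\le\delta$ and Markov's inequality. The seminorm exceeds $(1+\delta)\sqrt{2\beta n}$ with probability at most $e^{-\beta n\delta^2/2+o(n)}$. A net of size $e^{O(r)}$ shows that whp it is at most $(1+o(1))\sqrt{2\beta n}$ on the whole unit sphere. By homogeneity, for all $a,y,\mu,\nu$,
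$$\big|2\nu\Re\,y^*H_{21}a+y^*(\mu g_{22}+\nu H_{22})y\big|\le(1+o(1))\sqrt{2\beta n}\,\|y\|\sqrt{\nu^2\|a\|^2+(\mu^2+\nu^2)\|y\|^2}.$$

Sum this over the columns $\binom ay$ of $X$ and use the Cauchy–Schwarz inequality. The upper left blocks are controlled by (2.13) and $\|H_{11}\|_2=o(\sqrt d)$. We obtain
$$|\mu\langle g,T\rangle+\nu\langle H,T-qT_0\rangle|\le(1+o(1))\sqrt d\,\rho,\qquad \rho=\sqrt{2\epsilon^2\mu^2+2\epsilon\nu^2}.$$
Now take $\nu=\pm(1-q^2)^{-1/2}$, so that $\rho\ge1$. Apply Theorem 2.1, conditionally on $g$, to the family indexed by $(T,\mu)$ with
$$v=|\nu|(T-qT_0),\qquad \psi=\mu\langle g,T\rangle-(1+\delta)\sqrt d\,\rho .$$
Whp $\sup(\langle H,v\rangle+\psi)\le-\delta\sqrt d/2$. So whp
$$\mu(F_1-tq)+\nu\big(F_2-\sqrt{\gamma(1-q^2)}\big)\le(1+\delta)\rho$$
for all $T$ and $\mu$, and then for all $\nu$ by homogeneity. Optimizing over $(\mu,\nu)$ proves (2.14).

Let $\omega$ satisfy $\lambda\omega>0$ and $t+\omega>0$. The left side of (2.14) minus its right side is nonpositive. Add $\lambda t/\omega$ times this difference to $\lambda(F^2-t^2)$. The result is a convex quadratic function of $(F_1,F_2)$. Minimizing it gives $\lambda(F^2-t^2)\ge t\epsilon\,(\lambda\Xi(q,\omega)-o(1))$, where
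$$\Xi(q,\omega)=(1+q)\Big(\frac\gamma{t+\omega}-t\Big)-\frac2\omega-\frac{t\omega q^2}{t+\omega\epsilon}.$$
For $q_1<q<1$, the choice $\omega=tp/(\gamma sq-p)$ is allowed, and substitution gives
$$\lambda\Xi(q,\omega)=\frac{\lambda^2\gamma s\,(1-q)(q-q_1)}{hq}>0 .$$
For $q=1$ we have $\Xi(1,\omega)=-2U(\omega)$, where, by (2.3),
$$U(\omega)=\frac1\omega+\frac\omega2+t-\frac\gamma{t+\omega},\qquad U(\omega_0)=0,\qquad U'(\omega_0)=\frac1{1-s}-\frac p{2(1-p)}<0.\tag{2.15}$$
Thus $\lambda\Xi(1,(1+\delta)\omega_0)>0$ for small $\delta>0$. By compactness, finitely many values of $\omega$ give a uniform positive bound on $[q_2,1]$. Since $F+t$ is bounded whp, the lemma follows. $\square$

**Lemma 2.4** *There are $q_2\in(q_1,1)$ and $c>0$ such that, whp under $\mathbb P_t$, we have $\lambda(F(T)-t)\ge c$ for all $T\in\mathcal F$ with $q\le q_2$.*

*Proof* By (2.13) we may set $g_{11}=0$. Fix $Q$ and $J$ in (2.12), let $Z$ vary, and call the resulting set $\mathcal O$ a band. For bounded $\mu,\nu$, Theorem 2.1 and Lemma 2.2 give
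$$\frac2d\log\mathbb E\,e^{d\max_{\mathcal O}(-\mu F_1-\nu F_2)}\le-2t\mu q+2\Lambda\big(\nu\sqrt{1-q^2}\big)+\mu^2\|T_{22}\|_2^2+\frac2r\operatorname{Tr}P(C)+o(1).\tag{2.16}$$
Here $N=n-r$ and, up to the factor $\sqrt{n/N}\to1$,
$$K=\sqrt{2(\mu^2+\nu^2)}\,SJS,\qquad L=\sqrt2\,|\nu|\,SJQ^*,\qquad C^2=2\nu^2S^2+2\mu^2SJS^2JS.$$
Indeed, the part of the comparison process that involves $H_{11}$ is independent of the rest and constant on $\mathcal O$. The whole process has variance $d\nu^2(1-q^2)+d\mu^2\|T_{22}\|_2^2$, and the first summand cancels against the contribution of $\zeta$.

Let $\chi=(1-p)/p=p/(2\lambda^2)$. By concavity, $\operatorname{Tr}P(C)\le\sum_iP\big(\sqrt{(C^2)_{ii}}\big)$ in an eigenbasis of $S$. Take $a=x_i/\chi$ in (2.7), and note that $\|T_{22}\|_2^2\le r^{-1}\sum_ix_i^2$. It follows that
$$\mu^2\|T_{22}\|_2^2+\frac2r\operatorname{Tr}P(C)\le\frac1r\sum_i\Big[\log\Big(1+\frac{x_i}\chi\Big)+2\chi\nu^2+\mu^2(2\chi x_i+x_i^2)\Big].$$
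The right side increases with each $x_i$. Raise the $x_i$ within $[0,1]$ until their mean is $\epsilon$, and let $w\in[0,q\epsilon]$ be their variance. Differentiation shows that
$$\log z\le\log z_0+\frac{z-z_0}{z_0}-\frac{(z-z_0)^2}{2z_0}\qquad(0<z,z_0\le1).$$
Apply this with $z=1-p+px_i$ and $z_0=1-pq$, and write $\mu=\lambda\tau$. The preceding average is then at most
$$\log\frac{1-pq}{1-p}+\frac{p\nu^2}{\lambda^2}+\tau^2(p\epsilon+\lambda^2\epsilon^2)+\lambda^2w\Big(\tau^2-\frac{1-p}{1-pq}\Big).\tag{2.17}$$

We now choose the parameters.

- If $\lambda>0$, take $\tau=\dfrac{(1-s)q}{1-sq}$ and $\nu=\lambda\sqrt{\dfrac{1-q^2}{1-sq^2}}$.
- If $\lambda<0$, let $(\mu,\nu)$ run through a finite $\delta$-net of the half-circle $\mu^2+\nu^2=\lambda^2$, $\nu<0$.

In both cases, (2.8) and the inequality following it, with $s'=s(1-q^2)/(1-sq^2)$, give
$$2\Lambda\big(\nu\sqrt{1-q^2}\big)\le\gamma\log\frac{1-s}{1-sq^2}-\frac{(h+p)\nu^2}{\lambda^2}.\tag{2.18}$$
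Moreover, if $\lambda(F(T)-t)\le\delta$, then one of the chosen pairs satisfies
$$\mu F_1(T)+\nu F_2(T)\le\frac h2\Big(1+\tau^2+\frac{\nu^2}{\lambda^2}\Big)+O(\delta).$$
For $\lambda>0$ this follows from the Cauchy–Schwarz and arithmetic–geometric mean inequalities. For $\lambda<0$, take the pair nearest to $\lambda(F_1,F_2)/F$.

By Markov's inequality and (2.16)–(2.18), the band contains such a $T$ with probability at most
$$\exp\Big(\frac d2\big[2\Sigma+\Delta(q)+E+O(\delta)+o(1)\big]\Big),$$
where
$$E=h(q-\tau)^2-p\epsilon(q-\tau^2)+\lambda^2\tau^2\epsilon^2+\lambda^2w\Big(\tau^2-\frac{1-p}{1-pq}\Big).$$

We claim that $E\le0$ for $q\le q_1$. If $\lambda>0$, then $\tau^2\le(1-s)q^2/(1-sq^2)$, so the last term is nonpositive by (2.4). The other three terms add up to
$$\frac{\gamma s^2q\epsilon^2(q-q_1)}{(1-sq)^2}\le0 .$$

If $\lambda<0$, then $E$ is affine in $w$. It is also a concave quadratic in $\tau$, because its leading coefficient is at most $h+p+\lambda^2=\lambda^2/s<0$. Its maxima over $\tau\in\mathbb R$ at $w=0$ and at $w=q\epsilon$ are, respectively,
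$$\frac{\lambda^2\gamma s\,q\epsilon^2(q-q_1)}{h+p\epsilon+\lambda^2\epsilon^2}\qquad\text{and}\qquad\lambda^2q\epsilon^2\Big(\frac1{1/p-q}-\frac1{p/(2-p)-sq}\Big).$$
The first is nonpositive. So is the second, because $p>2/3$ gives
$$(1-s)q\le\frac{2(1-p)}p\le\frac1p-\frac p{2-p}.$$
This proves the claim.

By (2.4) and continuity, there is $q_2\in(q_1,1)$ such that $\Delta+E\le|\Sigma|$ for $q\le q_2$. For small $\delta$, the probability above is then at most $e^{-d|\Sigma|/4}$, uniformly over these bands.

Every band has a representative supported in the leading $2r\times2r$ block. At any fixed mesh, these representatives have a net of size $e^{O(r^2)}=e^{o(d)}$. A union bound over the corresponding bands, followed by (2.1), completes the proof. $\square$

**Lemma 2.5** *Let $\mathcal H$ be the Hessian of $F|_{\mathcal X}$ at $T_0$. In $\mathbb P_t$-probability,*
$$\frac1d\log|\det\mathcal H|\to\gamma\log\Big(1+\frac{\omega_0}t\Big)-\log|\omega_0|-1-t\omega_0-\frac{\omega_0^2}4 .$$

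*Proof* A tangent vector has the form $V=[\Omega,T_0]$, where $\Omega$ is skew-Hermitian and $\|\Omega\|_2\le\sqrt r\|V\|_2$. Differentiating along $e^{u\Omega}T_0e^{-u\Omega}$ gives
$$\mathcal H[V]=\frac{\|\Gamma V\|^2}{td}-t\|V\|_2^2+\frac{\langle g,[\Omega,V]\rangle}{\sqrt d}.$$
Thus $\|\mathcal H\|=O(1)$ whp. Since $\epsilon=\|T-T_0\|_2^2/2$, Lemma 2.3 also gives $\lambda\mathcal H\succeq cI$ whp.

The tangent vectors with $V_{11}=0$ form a subspace of dimension $d-o(d)$ and codimension $o(d)$. On it, the last term equals
$$2(\beta n)^{-1/2}\langle V_{21},g_{22}V_{21}J_0\rangle+o(1)\|V\|_2^2 .$$
Since $\|V\|_2^2=2\|V_{21}\|_2^2$, its spectral distribution tends to the semicircle law of variance $1/2$. This term is independent of $\Gamma$. By the Marchenko–Pastur theorem [17], the spectral distribution of $\mathcal H$ converges to the free convolution $\varrho$ whose $R$-transform is $\gamma/(t-z)-t+z/2$; compare [19]. The support of $\varrho$ lies in $\{x:\lambda x\ge c\}$.

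For $\lambda u\ge0$, let $\omega(u)=\int(x+u)^{-1}d\varrho(x)$. The formula for the $R$-transform says that $U(\omega(u))=u$, first for large $|u|$ and then by analytic continuation. The function $\omega^2U'(\omega)$ increases with $|\omega|$ on $(0,\infty)$ and on $(-t,0)$. So, by (2.15), $U$ is monotone between $0$ and $\omega_0$, and therefore $\omega(0)=\omega_0$. Finally, with $\omega=\omega(u)$,
$$\int\log|x+u|\,d\varrho(x)=\gamma\log\Big(1+\frac\omega t\Big)-\log|\omega|-1+(u-t)\omega-\frac{\omega^2}4 .$$
Indeed, both sides have derivative $\omega(u)$ and equal $\log|u|+o(1)$ at infinity. Put $u=0$. $\square$

### 2.4 The restricted isometry constants

**Theorem 2.2** *Let $A_1,\dots,A_m$ be independent standard Gaussian matrices in $H_n$, over $\mathbb R$ or $\mathbb C$. Suppose that $1\le r=o(n)$ and $m/(\beta nr)\to\gamma\in(1,\infty)$. Then, in probability,*
$$\min_{T\in\mathcal R_r}\frac{\|\mathcal A(T)\|}{\sqrt m}\to\kappa_-(\gamma),\qquad \max_{T\in\mathcal R_r}\frac{\|\mathcal A(T)\|}{\sqrt m}\to\kappa_+(\gamma).$$
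*The same limits hold if $\mathcal R_r$ is replaced by the unitary orbit $\mathcal X$ of any deterministic matrix with $r$ nonzero eigenvalues, each equal to $\pm r^{-1/2}$.*

*Proof* Let $\lambda$ be admissible. A unitary orbit in $\mathcal R_r$ has the form $\{ZSZ^*:Z^*Z=I\}$, where $S$ is a real diagonal $r\times r$ matrix with $\|S\|_2=1$. Apply Theorem 2.1 and Lemma 2.2 with $N=n$, $K=\sqrt{2r}|\lambda|S$ and $L=0$. By concavity of $P$ in $y^2$, on this orbit
$$d^{-1}\log\mathbb E\,e^{d\max(-\lambda F)}\le\Lambda(\lambda)+P(\sqrt2|\lambda|)+o(1).$$
By (2.9), the orbit contains a point with $\lambda(F-t)\le|\Sigma|/2$ with probability at most $e^{-d|\Sigma|/2+o(d)}$. A net of $e^{O(r)}$ matrices $S$ and (2.1) show that whp $\lambda(F-t)>0$ on $\mathcal R_r$. Letting $\lambda$ tend to $\lambda_1$ and to $\lambda_2$, we get whp
$$t(\lambda_1)-o(1)\le F\le t(\lambda_2)+o(1)\quad\text{on }\mathcal R_r .$$

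It remains to show that both values are attained asymptotically on $\mathcal X$. Fix $i\in\{1,2\}$ and $\delta>0$. Let $F_*$ be $\min_{\mathcal X}F$ if $i=1$, and $\max_{\mathcal X}F$ if $i=2$. By Lemma 2.1, there is an open interval $I$, contained in the $\delta$-neighbourhood of $t(\lambda_i)$, that consists of values $t(\lambda)$ with $\lambda$ admissible, $\lambda\lambda_i>0$ and $\Sigma>-\delta$.

Call $T\in\mathcal X$ *optimal* if $\lambda_iF(T)<\lambda_iF(T')$ for all $T'\in\mathcal X\setminus\{\pm T\}$. There are at most two optimal points, and each has value $F_*$.

Apply (2.2) to the function $(T,y)\mapsto\langle y,\mathcal A(T)\rangle/\sqrt d$ on $\mathcal X\times S^{m-1}$. Its value and the coordinates of its gradient are independent $N(0,1/d)$ variables. Its critical points with value $t>0$ correspond to those of $F|_{\mathcal X}$. By the Schur complement formula, its Hessian determinant at such a point has modulus $t^{m-1}|\det\mathcal H|$. Counting only optimal points and using invariance, we find
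$$2\,\mathbb P(F_*\in I)\ge\operatorname{vol}(\mathcal X)\Big(\frac d{2\pi}\Big)^{\dim\mathcal X/2}\int_I\phi(t)\,\mathbb E_t\big[|\det\mathcal H|;\ T_0\text{ is optimal}\big]\,dt,\tag{2.19}$$
where $\phi$ is the density of $F(T_0)$.

The map $Z\mapsto r^{-1/2}ZJ_0Z^*$ from the Stiefel manifold onto $\mathcal X$ stretches $\beta r(n-r)$ directions by $\sqrt{2/r}$. It stretches the other directions normal to the fibre by $2/\sqrt r$. The fibre is a product of two unitary groups, of total dimension $D_0\le r^2$ and volume $r^{-D_0/2}e^{O(r^2)}$. By (2.11), and since $r^2\log(n/r)=o(d)$, the factor before the integral is $(2e)^{d/2}e^{o(d)}$. Also
$$d^{-1}\log\phi(t)\to\frac\gamma2\Big(1+\log\frac{t^2}\gamma\Big)-\frac{t^2}2 .$$

By Lemmas 2.3 and 2.4, $T_0$ is optimal whp under $\mathbb P_t$. Lemma 2.5 and (2.3) now show that, for each $t\in I$, the integrand of (2.19) multiplied by the prefactor has exponential rate at least
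$$\frac12\log\frac2{\omega_0^2}+\frac{\omega_0^2}4-\frac12+\frac\gamma2\log\frac{(t+\omega_0)^2}\gamma+\frac{\gamma-(t+\omega_0)^2}2=\Sigma>-\delta .$$
By Fatou's lemma, $\mathbb P(F_*\in I)\ge e^{-\delta d}$ for large $n$.

On the other hand, $F_*$ is a $d^{-1/2}$-Lipschitz function of the Gaussian data, so
$$\mathbb P(|F_*-\mathbb EF_*|\ge u)\le2e^{-du^2/2}.$$
Hence $\limsup|\mathbb EF_*-t(\lambda_i)|\le\delta+\sqrt{2\delta}$. As $\delta$ is arbitrary, $F_*\to t(\lambda_i)$ in probability. Dividing by $\sqrt{m/d}\to\sqrt\gamma$ finishes the proof. $\square$

## 3 Bi-Lipschitz stability

We now pass from low-rank matrices to differences of lifted signals.

### 3.1 Stability of GPR

**Theorem 3.1** *Let the $A_j\in H_n$ be independent standard Gaussian matrices, and let $m/n\to\alpha\in(2\beta,\infty)$. Then, in probability,*
$$\frac{A_0}{\sqrt m}\to\frac1{\sqrt2}\,\kappa_-\Big(\frac\alpha{2\beta}\Big),\qquad\frac{B_0}{\sqrt m}\to\kappa_+\Big(\frac\alpha\beta\Big).$$

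*Proof* A matrix $T=xx^*-yy^*$ has rank at most two, so $\|T\|_1\le\sqrt2\|T\|_2$. Equality holds on the orbit $\mathcal X$ with nonzero eigenvalues $2^{-1/2}$ and $-2^{-1/2}$, and every element of this orbit is such a difference. Therefore
$$\min_{\mathcal R_2}\|\mathcal A(T)\|\le\sqrt2\,A_0\le\min_{\mathcal X}\|\mathcal A(T)\| .$$
The spectral decomposition and the triangle inequality give $B_0=\max_{\mathcal R_1}\|\mathcal A(T)\|$. Apply Theorem 2.2 with $r=2$ and $r=1$. $\square$

In the complex case, (2.5) shows how stability is lost near the injectivity threshold:
$$\lim_{n\to\infty}\frac{A_0}{\sqrt m}\sim\frac{\alpha-4}{4\sqrt2\,e}\;4^{-1/(\alpha-4)}\qquad(\alpha\downarrow4).$$
At $\alpha=8$, solving (1.1) numerically gives $\kappa_-(2)\approx0.169$ and $\kappa_+(4)\approx1.648$. The ratio $B_0/A_0$ then tends to about $13.8$.

### 3.2 Stability of GAPR

From now on $\mathbb F=\mathbb C$. In this subsection, the entries of $B_j\in\mathbb C^{k\times n}$ and $b_j\in\mathbb C^k$ are independent circular complex Gaussian variables with $\mathbb E|\cdot|^2=1$. We assume that $m/n\to\alpha\in(4,\infty)$ and that $k\to\infty$, at any rate.

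Put $W_j=(B_j^*B_j-kI)/\sqrt k$, and let $G_j\in H_n$ be independent standard Gaussian matrices. If $\|T\|_2=1$ and $T$ has eigenvalues $\tau_i$, then $\langle W_j,T\rangle$ has the law of $k^{-1/2}\sum_{l\le k}\sum_i\tau_i(\xi_{li}-1)$, with independent standard exponential variables $\xi_{li}$. So it is centred, has variance one, and is uniformly subexponential. The next lemma is a replacement argument of the type used in [18].

**Lemma 3.1** *Let $\mathcal S$ be a deterministic set of $e^{O(n)}$ pairs $(T,u)\in H_n\times\mathbb R$ with $\|T\|_2=1$ and $u=O(1)$. Let $\varphi$ be a fixed continuous function with $0\le\varphi(x)\le x^2$. Then, in probability,*
$$\min_{\mathcal S}\frac1m\sum_j\varphi(\langle W_j,T\rangle+u)-\min_{\mathcal S}\frac1m\sum_j\varphi(\langle G_j,T\rangle+u)\to0 .$$

*Proof* Fix $\theta>0$ and put
$$\Phi(X_1,\dots,X_m)=-\frac1\theta\log\sum_{\mathcal S}\exp\Big(-\theta\sum_j\varphi(\langle X_j,T\rangle+u)\Big).$$
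Then $\Phi/m$ is within $O(1/\theta)$ of the corresponding minimum. Inserting the $j$th term changes $\Phi$ by $-\theta^{-1}\log\Psi(X_j)$, where
$$\Psi(X)=\int e^{-\theta\varphi(\langle X,T\rangle+u)}\,d\pi(T,u)\in(0,1]$$
and $\pi$ is a probability measure determined by the other terms.

By Jensen's inequality, $\log\Psi(W_j)$ and $\log\Psi(G_j)$ are bounded in $L^2$, uniformly in $\pi$. The Efron–Stein inequality gives $\operatorname{Var}\Phi=O(m)$ for both ensembles.

The $i$th moment of $\Psi$ is an average of expectations that involve $i$ projections $\langle X,T\rangle$. By the multivariate Lyapunov central limit theorem, $\mathbb E\Psi(W_j)^i-\mathbb E\Psi(G_j)^i\to0$ uniformly in $\pi$. Polynomial approximation and the $L^2$ bound give the same conclusion for $\mathbb E\log\Psi$. So replacing the matrices one at a time changes $\mathbb E\Phi$ by $o(m)$. Let $n\to\infty$ and then $\theta\to\infty$. $\square$

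**Theorem 3.2** *Let $(B_j,b_j)$ be complex Gaussian as above, with $m/n\to\alpha\in(4,\infty)$ and $k\to\infty$. Then, in probability,*
$$\frac{c_0}{\sqrt{mk}}\to\frac{\kappa_-(\alpha/4)}{\sqrt2}.$$
*The same limit holds for $A_0/\sqrt{mk}$ when $A_j=B_j^*B_j$.*

*Proof* Write $\kappa=\kappa_-(\alpha/4)$. We treat $A_j=B_j^*B_j$ first. Note that
$$\langle A_j,T\rangle/\sqrt k=\langle W_j,T\rangle+u,\qquad u=\sqrt k\operatorname{Tr}T .$$

For the upper bound, take a $\delta$-net of size $e^{O(n)}$ in the traceless orbit $\mathcal X$ from Theorem 3.1. Apply Lemma 3.1 with $u=0$ and $\varphi(x)=x^2$. Theorem 2.2 and (2.1) give $\sqrt2A_0/\sqrt{mk}\le\kappa+O(\delta)$ whp.

For the lower bound, Bernstein's inequality and a net of the unit sphere show that whp $m^{-1}\sum_j|z^*W_jz|=O(1)$ for all unit vectors $z$. Hence, for a constant $C_1$,
$$\frac1m\sum_j|\langle W_j,T\rangle|\le C_1\|T\|_2\qquad(\operatorname{rank}T\le4).\tag{3.1}$$
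If $T\in\mathcal R_2$ and $|u|>C_1+1$, this already gives $\|\mathcal A(T)\|/\sqrt{mk}\ge1>\kappa$.

For the remaining $T$, use the Lipschitz function $\varphi(x)=\min(x^2,K)$ with $K$ large. By (3.1), a fine net in $(T,u)$ and Lemma 3.1, it suffices to show that whp
$$\frac1m\sum_j\varphi(\langle G_j,T\rangle+u)\ge\kappa^2-o_K(1)\qquad(T\in\mathcal R_2,\ u\in\mathbb R),\tag{3.2}$$
where $o_K(1)\to0$ as $K\to\infty$.

If the left side is at most one, there is a set $I$ of $m'=\lceil(1-1/K)m\rceil$ indices at which the truncation is inactive. Projecting orthogonally to the constant vector in $\mathbb R^I$ removes $u$ and leaves $m'-1$ independent standard Gaussian measurements. By Theorem 2.2, the minimum of their norm on $\mathcal R_2$ has median
$$\sqrt{m'}\,\big(\kappa_-((1-1/K)\alpha/4)+o(1)\big).$$
This minimum is a $1$-Lipschitz function of the data, and there are $e^{o_K(1)m}$ sets $I$. Gaussian concentration, a union bound and the continuity of $\kappa_-$ prove (3.2). This establishes the limit for $A_0$.

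Finally, use the lifting $\tilde x=(x,1)$, $\tilde A_j=(B_j,b_j)^*(B_j,b_j)$ from [30]. It satisfies
$$M_{B,b}(x)=M_{\tilde A}(\tilde x),\qquad d_2^2(\tilde x,\tilde y)=d_2^2(x,y)+4\|x-y\|^2 .$$
Thus $c_0\ge A_0(\tilde A)$. Replacing $(x,y)$ by $(Rx,Ry)$ and letting $R\to\infty$ gives $c_0\le A_0(A)$. The first part of the proof applies to both $A$ and $\tilde A$, with the same limit. $\square$

## 4 Cramér–Rao stability

Suppose that we observe $M(x)+Z$, where $M$ is $M_A$ or $M_{B,b}$ and $Z\sim N(0,\sigma^2I_m)$. Identify $\mathbb C^n$ with $\mathbb R^{2n}$. The Fisher information $\mathbb I(x)$ is the quadratic form $v\mapsto\sigma^{-2}\|DM(x)v\|^2$, and the Cramér–Rao bound is its Moore–Penrose inverse $\mathbb I(x)^\dagger$ [30]. With $x_\pm=x\pm v/2$, we have [5]
$$xv^*+vx^*=x_+x_+^*-x_-x_-^*,\qquad\|xv^*+vx^*\|_1^2=4\big(\|x\|^2\|v\|^2-(\Im\,v^*x)^2\big).\tag{4.1}$$

### 4.1 Cramér–Rao lower bound of GPR

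**Theorem 4.1** *Let the $A_j$ be independent standard Gaussian complex Hermitian matrices, and let $m/n\to\alpha\in(4,\infty)$. For deterministic unit vectors $x_0\in\mathbb C^n$, in probability,*
$$m\max_{\|x\|=1}\|\mathbb I(x)^\dagger\|\to\frac{\sigma^2}{2\kappa_-(\alpha/4)^2},\qquad m\,\|\mathbb I(x_0)^\dagger\|\to\frac{\sigma^2}{2(1-\sqrt{2/\alpha})^2}.$$

*Proof* We have $DM_A(x)v=\mathcal A(xv^*+vx^*)$, which vanishes for $v=ix$. By (4.1), every difference of lifted signals equals $xv^*+vx^*$ for some unit $x$ and some $v$ that is real-orthogonal to $ix$. Its nuclear norm is then $2\|v\|$. Hence, when $A_0>0$, the maximum equals $\sigma^2/(4A_0^2)$, as in [30, Theorem 2.3]. Theorem 3.1 gives the first limit.

For $v$ real-orthogonal to $ix_0$, we have $\|x_0v^*+vx_0^*\|_2^2\ge2\|v\|^2$, with equality on a subspace of codimension one. The least singular value of $\mathcal A$ on a fixed subspace of dimension $2n-1$ or $2n-2$ is $\sqrt m\,(1-\sqrt{2/\alpha}+o(1))$ whp [4]. This gives the second limit. $\square$

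As $\alpha\downarrow4$, the second limit stays bounded, while the first has order $(\alpha-4)^{-2}16^{1/(\alpha-4)}$.

### 4.2 Cramér–Rao lower bound of GAPR

Let $\mathcal G(x)$ be the positive definite matrix of the real quadratic form
$$v\mapsto(1+\|x\|^2)\|v\|^2-(\Im\,v^*x)^2 .$$

**Theorem 4.2** *Under the assumptions of Theorem 3.2, whp $\mathbb I(x)$ is invertible for every $x\in\mathbb C^n$. The least constant $C_*$ such that $\mathbb I(x)^{-1}\preceq C_*\,\mathcal G(x)^{-1}$ for all $x$ satisfies, in probability,*
$$mk\,C_*\to\frac{\sigma^2}{2\kappa_-(\alpha/4)^2}.$$

*Proof* Since $M_{B,b}$ is quadratic, $DM_{B,b}(x)v=M_{B,b}(x_+)-M_{B,b}(x_-)$. Applying (4.1) to $(x,1)$ and $(v,0)$ gives $d_2^2(\tilde x_+,\tilde x_-)=4\langle v,\mathcal G(x)v\rangle$. So the largest $c$ with $\mathbb I(x)\succeq c\,\mathcal G(x)$ for all $x$ is $4c_0^2/\sigma^2$. Thus $C_*=\sigma^2/(4c_0^2)$, and Theorem 3.2 applies. $\square$

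## References

1. Anderson, G.W., Guionnet, A., Zeitouni, O.: An Introduction to Random Matrices. Cambridge University Press, Cambridge (2010)
2. Auffinger, A., Ben Arous, G., Černý, J.: Random matrices and complexity of spin glasses. Commun. Pure Appl. Math. 66, 165–201 (2013)
3. Azaïs, J.-M., Wschebor, M.: Level Sets and Extrema of Random Processes and Fields. Wiley, Hoboken (2009)
4. Bai, Z.D., Yin, Y.Q.: Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. Ann. Probab. 21, 1275–1294 (1993)
5. Balan, R.: Reconstruction of signals from magnitudes of redundant representations: the complex case. Found. Comput. Math. 16, 677–721 (2016)
6. Balan, R., Casazza, P., Edidin, D.: On signal reconstruction without phase. Appl. Comput. Harmon. Anal. 20, 345–356 (2006)
7. Balan, R., Dock, C.B.: Lipschitz analysis of generalized phase retrievable matrix frames (2021). arXiv:2109.14522
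8. Bandeira, A.S., Cahill, J., Mixon, D.G., Nelson, A.A.: Saving phase: injectivity and stability for phase retrieval. Appl. Comput. Harmon. Anal. 37, 106–125 (2014)
9. Bates, E., Sohn, Y.: Balanced multi-species spin glasses. Preprint (2025)
10. Candès, E.J., Plan, Y.: Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. IEEE Trans. Inf. Theory 57, 2342–2359 (2011)
11. Dartois, S., McKenna, B.: Injective norm of real and complex random tensors I: from spin glasses to geometric entanglement. Preprint (2024)
12. Gao, B., Sun, Q., Wang, Y., Xu, Z.: Phase retrieval from the magnitudes of affine linear measurements. Adv. Appl. Math. 93, 121–141 (2018)
13. Gordon, Y.: Some inequalities for Gaussian processes and applications. Isr. J. Math. 50, 265–289 (1985)
14. Häggblom, C.E.: Gaussian critical-threshold instability in real phase retrieval (2026). arXiv:2609.28198
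15. Huang, B., Sellke, M.: A constructive proof of the spherical Parisi formula. Preprint (2023)
16. Huang, M., Xu, Z.: Phase retrieval from the norms of affine transformations (2018). arXiv:1805.07899
17. Marchenko, V.A., Pastur, L.A.: Distribution of eigenvalues for some sets of random matrices. Math. USSR Sb. 1, 457–483 (1967)
18. Montanari, A., Saeed, B.: Universality of empirical risk minimization. In: Conference on Learning Theory (2022)
19. Montanari, A., Subag, E.: Solving systems of random equations via first and second-order optimization algorithms (2023). arXiv:2306.13326
20. Needell, D., Plan, Y., Szczepanski, T., Yılmaz, Ö.: Stable phase retrieval from operator measurements (2026). arXiv:2611.27085
21. Peng, H., Han, D., Huang, M.: The condition number in phase retrieval from intensity measurements (2025). arXiv:2506.22053
22. Shmalo, Y.: Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem (2026). arXiv:2607.06249
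23. Stojnic, M.: Bounds on restricted isometry constants of random matrices (2013). arXiv:1306.3779
24. Stojnic, M.: Ground state energies of multipartite p-spin models – partially lifted RDT view (2025). arXiv:2509.05916
25. Subag, E.: The complexity of spherical p-spin models – a second moment approach. Ann. Probab. 45, 3385–3450 (2017)
26. Subag, E.: TAP approach to multispecies spherical spin glasses II: the free energy of the pure models. Ann. Probab. 51, 1004–1024 (2023)
27. Urbani, P.: A continuous constraint satisfaction problem for the rigidity transition in confluent tissues. J. Phys. A 56, 115003 (2023)
28. Wang, Y., Xu, Z.: Generalized phase retrieval: measurement number, matrix recovery and beyond. Appl. Comput. Harmon. Anal. 47, 423–446 (2019)
29. Xia, Y., Xu, Z., Xu, Z.: Stability in phase retrieval: characterizing condition numbers and the optimal vector set (2024). arXiv:2404.07515
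30. Zhuang, Z.: On stability of generalized (affine) phase retrieval in the complex case. J. Inequal. Appl. (2019)
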